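\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\U}{\mathrm{U}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\adj}{\operatorname{adj}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbf{p}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title[Random Commutators and the Eta Function]{Commutators of Random Unitary Matrices and the Dedekind Eta Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

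\begin{document}

\begin{abstract}
Let $\rho_N$ be the density, relative to Haar measure on $\SU_N$, of the commutator of two independent Haar unitary matrices. We prove that $\rho_N(W)$ is asymptotic to $\prod_{n\geq1}|1-q^n|^{-2}$, where $q$ is the normalized trace of $W$, uniformly in the range $1-|q|\gg N^{-2/3}$. The exponent $2/3$ cannot be increased. In the same range, $\log\rho_N$ has an asymptotic expansion to all orders, whose higher coefficients are built from quasimodular forms in $q$ and $\bar q$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}
Quasimodular forms count branched covers of a torus \cite{Dijk,BO}, and for this reason they appear in the large $N$ expansion of two-dimensional gauge theory \cite{GT}. Novak \cite{Novak} found them in random matrix theory, as generating functions for the cumulants of the trace of a commutator of Haar unitary matrices. We show that they govern the probability density of the commutator itself, pointwise, and that the modular parameter is the normalized trace of the matrix at which the density is evaluated. This remains true as the trace approaches the unit circle, down to the scale $N^{-2/3}$, and in general no further.

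\subsection{Commutator integral}
Let $U,V\in\U_N$ be independent Haar unitary matrices, and write
\[
\phi(q)=\prod_{n=1}^\infty(1-q^n).
\]
It is shown in \cite{Novak} that, coefficient by coefficient in $z$,
\begin{equation}\label{eqn:Novak}
\log\E\, e^{zN\Tr UVU^*V^*}\sim-\log\phi(z)+\sum_{g=2}^\infty N^{2-2g}\vec F_g(z).
\end{equation}
Here $\vec F_g$ enumerates monotone covers of a torus, and it is a quasimodular form, meaning a polynomial in the Eisenstein series $E_2,E_4,E_6$.

Behind \eqref{eqn:Novak} lies the law of $UVU^*V^*$. Its density with respect to Haar measure on $\SU_N$ is given by the Frobenius series
\begin{equation}\label{eqn:Frobenius}
\rho_N(W)=\sum_\lambda\frac{\chi_\lambda(W)}{d_\lambda},
\end{equation}
where $\chi_\lambda$ runs over the irreducible characters of $\SU_N$ and $d_\lambda=\chi_\lambda(I)$. The series converges in $L^2$ and diverges at the identity. For generic $W$, its sum is an explicit multiple of the volume of the moduli space of flat connections on a one-holed torus with boundary holonomy conjugate to $W$ \cite{Witten}. A positive formula for such volumes at fixed $N$ was recently given in \cite{FGLT}.

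Fixed moments of the commutator have been studied in \cite{MP,PBN,Fulman}. These describe its typical values, whose normalized trace is of order $1/N$. Once Haar measure is weighted by an action of order $N^2$, as in gauge theory, the relevant matrices $W$ lie in a set of exponentially small measure, and one needs pointwise information on $\rho_N$.

\subsection{Euler product}
Write $\tr=N^{-1}\Tr$, and for $W\in\SU_N$ put
\[
q=\tr W,\qquad \eps=1-|q|^2.
\]
The leading order of our main result reads as follows.

\begin{thm}\label{thm:Eta}
There is an absolute constant $C$ such that, on the set of $W\in\SU_N$ with $N^2\eps^3\geq C$, the series \eqref{eqn:Frobenius} converges absolutely and uniformly, and
\[
\Big|\,\rho_N(W)\,|\phi(q)|^2-1\Big|\leq\frac{C}{N^2\eps^3}.
\]
\end{thm}

Nothing else is assumed about the eigenvalues of $W$, or about the argument of $q$. If $q=e^{2\pi i\tau}$ and $\eta(\tau)=q^{1/24}\phi(q)$ is the Dedekind eta function, the theorem says that
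\[
\frac{\rho_N(W)}{|q|^{1/12}\sqrt{\Im\tau}}\sim\frac{1}{\sqrt{\Im\tau}\,|\eta(\tau)|^2}
\qquad\text{as }N^2\eps^3\to\infty.
\]
The right side is invariant under $\mathrm{SL}_2(\Z)$. Consequently, the abundance of approximate solutions of $UV=e^{2\pi i\theta}VU$ depends on the arithmetic of $\theta$. Indeed, fix $\arg q=2\pi\theta$ and let $\eps\to0$ with $N^2\eps^3\to\infty$. The classical behavior of $\eta$ gives
\begin{align*}
\log\rho_N(W)&\sim\frac{2\pi^2}{3b^2\eps} &&\text{if $\theta=a/b$ in lowest terms},\\
\rho_N(W)&\asymp\sqrt\eps &&\text{if $\theta$ is badly approximable}.
\end{align*}

Strong bounds on the individual terms of \eqref{eqn:Frobenius} in terms of $|q|$ were recently obtained by Avni, Glazer, Keevash and Lifshitz \cite{AGKL}, following \cite{AGL}. Bounds of this kind control the tail of the series when $\eps$ is bounded below, but no estimate of absolute values can give Theorem \ref{thm:Eta} as $\eps\to0$. The sum of the absolute values is unchanged when $W$ is multiplied by an $N$th root of unity, so by the theorem it is at least $e^{c/\eps}$, while the sum itself may tend to zero.

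\subsection{Topological expansion}
Theorem \ref{thm:Eta} is the case $G=1$ of the following pointwise counterpart of \eqref{eqn:Novak}.

\begin{thm}\label{thm:Main}
There are real functions $F_g(W)$, $g\geq1$, defined for $\eps>0$ and depending only on $\tr W,\dots,\tr W^{2g-1}$ and not on $N$, with the following properties.
\begin{enumerate}
\item For each $G\geq1$ there is a constant $C_G$ such that
\[
\Big|\log\rho_N(W)-\sum_{g=1}^GN^{2-2g}F_g(W)\Big|\leq\frac{C_G}{(N^2\eps^3)^G}
\]
for all $N$ and all $W\in\SU_N$ with $N^2\eps^3\geq C_G$.
\item We have $F_1=-2\log|\phi(q)|$. For $g\geq2$ and $q\neq0$, the function $F_g$ is a polynomial with rational coefficients in
\[
E_2(q),\quad E_4(q),\quad E_6(q),\quad x_k=q^{-k}\tr W^k,\quad u=|q|^{-2}
\]
and their complex conjugates.
\item For $g\geq2$ we have $|F_g(W)|\leq C_g\,\eps^{1-2g}$.
\end{enumerate}
\end{thm}

The coefficient $F_2$ is computed in \eqref{eqn:F2}. It shows that the range and the error term in Theorem \ref{thm:Eta} are sharp.

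\begin{cor}\label{cor:Sharp}
Fix a sufficiently large $s$. For $N$ even, let $W$ have eigenvalues $e^{\pm i\theta}$, each of multiplicity $N/2$, where $0<\theta<\pi/2$ and $\eps=\sin^2\theta=sN^{-2/3}$. As $N\to\infty$, every limit point of $\log(\rho_N(W)|\phi(q)|^2)$ equals
\[
\frac{128\pi^4}{45}\,s^{-3}+O(s^{-6}),
\]
and in particular is nonzero.
\end{cor}

\subsection{Gauge theory}
Take a cell decomposition of the torus with $A$ faces, attach an independent Haar element of $\SU_N$ to each edge, and let $W_f$ be the holonomy around the face $f$. Wilson's partition function and its one-plaquette analogue are
\[
Z_N=\E\prod_fe^{\beta N\Re\Tr W_f},\qquad z_N=\int_{\SU_N}e^{\beta N\Re\Tr W}\,\mathrm{d}W.
\]
For $A=1$, the integral $Z_N$ is the two-dimensional Eguchi--Kawai model \cite{EK}, which is the version of \eqref{eqn:Novak} with a real action. For the heat kernel action, whose character coefficients are explicit, the large $N$ expansion on the torus was established by Lemoine and Ma\"ida \cite{LM}. A pointwise theorem requires no knowledge of these coefficients, and it applies on both sides of the Gross--Witten--Wadia transition \cite{GW,Wadia}.

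\begin{cor}\label{cor:Gauge}
For every fixed $A\geq1$ and $\beta\geq0$,
\[
\lim_{N\to\infty}\frac{Z_N}{z_N^A}=\frac1{\phi(w^A)^2},
\qquad
w=\begin{cases}\beta/2,&\beta\leq1,\\ 1-1/(2\beta),&\beta\geq1.\end{cases}
\]
\end{cor}

\begin{cor}\label{cor:LDP}
The empirical spectral measure of $UVU^*V^*$ satisfies the large deviation principle at speed $N^2$ with rate function $-\iint\log|x-y|\,\mathrm{d}\mu(x)\,\mathrm{d}\mu(y)$.
\end{cor}

In Section \ref{sec:Euler} we sum the Frobenius series, obtaining the expectation of a random Euler product. In Section \ref{sec:Quasi} we construct the functions $F_g$ and prove Theorem \ref{thm:Main} for $\eps$ bounded below. Section \ref{sec:Circle} reaches the scale $N^{-2/3}$ by shifting the contour of integration into the complexified conjugacy class of $W$. Corollaries \ref{cor:Gauge} and \ref{cor:LDP} are proved in Section \ref{sec:Apps}.

\section{Random Euler Products}\label{sec:Euler}

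In this section we express $\rho_N(W)$ as an orbital integral.

\subsection{Conventions}
Throughout, $W\in\SU_N$ is not scalar, $V$ is Haar distributed in $\U_N$, and $H=VWV^*$. We write $\|\cdot\|$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms, and $\|\cdot\|_p$ for the $L^p$ norm of a function of $V$. The positive constants $C,c$ may change from line to line, and are absolute unless a dependence is indicated.

For skew-Hermitian $X$ put $\partial_Xf(V)=\frac{d}{ds}f(e^{sX}V)|_{s=0}$, and extend this complex-linearly to all matrices $X$. Then $\E\partial_Xf=0$, and
\[
\partial_XH=[X,H],\qquad \partial_XH^*=[X,H^*],
\]
where $[X,H]=XH-HX$. Distances and gradients on $\U_N$ refer to the Riemannian metric defined by $\|\cdot\|_\HS$. Haar measure satisfies a logarithmic Sobolev inequality with constant $O(1/N)$ \cite[Chapter 5]{Meckes}. We use two standard consequences, the first due to Aida and Stroock \cite{AS}:
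\begin{align}
\|f-\E f\|_p&\leq C\sqrt{p/N}\,\|\nabla f\|_p &&\text{for $f$ Lipschitz, }p\geq2,\label{eqn:Poincare}\\
\P(\dist(V,\Omega)>s)&\leq Ce^{-cNs^2}&&\text{for }\P(\Omega)\geq1/4.\label{eqn:Isop}
\end{align}

\subsection{Principal minors}
For $1\leq k<N$, let $P$ be the projection onto the first $k$ coordinates, and split $H$ into blocks $H_{ij}$, $i,j\in\{1,2\}$, accordingly. Let $\sigma_1,\dots,\sigma_k$ be the singular values of $H_{11}$. Define
\[
\Delta_k=\det H_{11},\qquad y_k=\eps\min(k,N-k),
\]
\[
b_k=\tfrac12\|[P,H]\|_\HS^2=k-\Tr PHPH^*=\sum_i(1-\sigma_i^2).
\]
We have $\partial_X\Delta_k=\Tr\big(\adj(H_{11})(X_{12}H_{21}-H_{12}X_{21})\big)$. By unitarity, both $H_{21}\adj(H_{11})$ and $\adj(H_{11})H_{12}$ have squared Hilbert--Schmidt norm $\sum_i(1-\sigma_i^2)\prod_{j\neq i}\sigma_j^2$. Since $\sigma^2\leq e^{\sigma^2-1}$, it follows that
\begin{equation}\label{eqn:Minor}
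|\Delta_k|\leq e^{-b_k/2},\qquad|\nabla\Delta_k|\leq C\sqrt{b_k}\,e^{-b_k/2}.
\end{equation}

\begin{lem}\label{lem:b}
For $t\geq0$ we have $\E e^{-tb_k}\leq(1+2t/N)^{-Ny_k/8}$. For integers $1\leq p\leq Ny_k/16$ we have
\[
\|1/b_k\|_p\leq8/y_k,\qquad\|b_k\|_p\leq Cy_k.
\]
\end{lem}

\begin{proof}
Drop the index $k$. The Laplacian is $\nabla^2=\sum_X\partial_X^2$, where $X$ runs over an orthonormal basis of skew-Hermitian matrices. Using $\sum_XXMX=-(\Tr M)I$, we compute
\[
\nabla^2b=4k(N-k)(1-r)-4Nb,\qquad r=\Re\bar\xi\zeta,
\]
where $\xi=\Tr H_{11}/k$ and $\zeta=\Tr H_{22}/(N-k)$ lie in the closed unit disc. If $r>0$, then $|\xi|,|\zeta|\geq r$, and so
\[
N^2|q|^2=k^2|\xi|^2+(N-k)^2|\zeta|^2+2k(N-k)r\geq N^2r^2.
\]
Thus $r\leq|q|\leq1-\eps/2$ in every case, and $\nabla^2b\geq Ny-4Nb$. Also, $\sqrt{2b}=\|[P,H]\|_\HS$ is $2$-Lipschitz, so $|\nabla b|^2\leq8b$.

Let $f(t)=\E e^{-tb}$. The identity $\E\nabla^2e^{-tb}=0$ now gives $Nyf\leq-(4N+8t)f'$, which integrates to the first claim. With $a=Ny/8$ and $p\leq a/2$, we deduce
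\[
\E b^{-p}=\frac1{\Gamma(p)}\int_0^\infty t^{p-1}f(t)\,\mathrm{d}t\leq\Big(\frac N2\Big)^p\frac{\Gamma(a-p)}{\Gamma(a)}\leq\Big(\frac Na\Big)^p.
\]
Finally, each row and column of $H-qI$ has mean square norm $\eps$, so $\E b=\E\|H_{21}\|_\HS^2\leq y$. The last claim follows from \eqref{eqn:Poincare} applied to $\sqrt b$.
\end{proof}

\subsection{Summing the Frobenius series}
Write a highest weight as $\lambda=\sum_{k=1}^{N-1}a_k\varpi_k$, where the $\varpi_k$ are the fundamental weights and the $a_k$ are nonnegative integers. Set
\[
n(\lambda)=\sum_ka_k\min(k,N-k).
\]
Weyl's dimension formula gives $d_\lambda\geq\prod_k(1+a_k)$, whence
\begin{equation}\label{eqn:L2}
\int_{\SU_N}\rho_N^2=\sum_\lambda d_\lambda^{-2}\leq2^N.
\end{equation}
A highest weight vector is $\bigotimes_k(e_1\wedge\dots\wedge e_k)^{\otimes a_k}$, and its diagonal matrix coefficient at $H$ is $\prod_k\Delta_k^{a_k}$. By Schur's lemma,
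\[
\frac{\chi_\lambda(W)}{d_\lambda}=\E\prod_k\Delta_k^{a_k}.
\]
Under the expectation, the sum over $\lambda$ is a product of geometric series. The resulting kernel is that of Gindikin's horospherical Cauchy transform \cite{Gindikin}.

\begin{prop}\label{prop:Euler}
For each integer $J\geq1$, if $N\eps\geq C_J\log N$ then
\begin{equation}\label{eqn:Tail}
\sum_\lambda n(\lambda)^J\,\E\prod_k|\Delta_k|^{a_k}\leq C_J\,\eps^{-J}e^{C/\eps}.
\end{equation}
On the set $N\eps\geq C\log N$, the series \eqref{eqn:Frobenius} converges absolutely and uniformly, and
\begin{equation}\label{eqn:Euler}
\rho_N(W)=\E\prod_{k=1}^{N-1}\frac1{1-\Delta_k}.
\end{equation}
\end{prop}

\begin{proof}
Let $\Theta=\max_ky_k/b_k$. By \eqref{eqn:Minor},
\[
\prod_k|\Delta_k|^{a_k}\leq e^{-\eps n(\lambda)/(4\Theta)}\prod_ke^{-a_kb_k/4}.
\]
Since $(1-e^{-b/4})^{-1}\leq1+32b^{-2}$, the left side of \eqref{eqn:Tail} is at most
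\[
C_J\,\eps^{-J}\,\E\Big[\Theta^J\prod_k(1+32b_k^{-2})\Big].
\]
Lemma \ref{lem:b} with $p=2J\lceil\log N\rceil$ gives $\|\Theta\|_{2J}\leq8N^{1/p}\leq C$. The exponents $p_k=\lfloor Ny_k/32\rfloor$ satisfy $\sum_k1/p_k\leq1/2$. By H\"older's inequality and Lemma \ref{lem:b}, the product therefore has $L^2$ norm at most $\prod_k(1+Cy_k^{-2})\leq e^{C/\eps}$. This proves \eqref{eqn:Tail}. The remaining claims follow from the case $J=1$ and Fubini's theorem.
\end{proof}

On this set, $\rho_N$ always denotes the continuous sum of the series. Formula \eqref{eqn:Euler} explains Theorem \ref{thm:Eta}: for small $k$, the minor $\Delta_k$ is close to $q^k$ and $\Delta_{N-k}$ is close to $\bar q^k$, while the other minors are tiny.

\section{Quasimodularity}\label{sec:Quasi}

In this section we prove parts (2) and (3) of Theorem \ref{thm:Main}, and part (1) for $\eps$ bounded below.

\subsection{Shifted symmetric functions}
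For a Young diagram $\mu$, let
\[
\p_j(\mu)=\sum_{i\geq1}\big[(\mu_i-i+\tfrac12)^j-(-i+\tfrac12)^j\big],
\]
so that $\p_1(\mu)=|\mu|$. The algebra $\Lambda^*=\mathbb{Q}[\p_1,\p_2,\dots]$ is graded by giving $\p_j+(1-2^{-j})\zeta(-j)$ weight $j+1$. Put $\langle f\rangle_q=\phi(q)\sum_\mu f(\mu)q^{|\mu|}$. We use three known results.

\begin{enumerate}
\item (Kerov--Olshanski \cite{KO}.) Let $\alpha$ be a partition with no part equal to $1$. Let $f_\alpha(\mu)$ be the scalar by which the sum of all permutations of cycle type $(\alpha,1^{|\mu|-|\alpha|})$ acts in the representation $\mu$ of the symmetric group, with $f_\alpha(\mu)=0$ if $|\alpha|>|\mu|$. Then $f_\alpha\in\Lambda^*$.
\item (Bloch--Okounkov \cite{BO}.) If $f$ is homogeneous of weight $w$, then $\langle f\rangle_q$ is a quasimodular form of weight $w$ with rational coefficients.
\item (Eskin--Okounkov \cite[Section 6]{EO}; see also \cite{CMZ}.) The joint cumulant, with respect to $\langle\cdot\rangle_q$, of $n$ homogeneous elements of total weight $w$ is $O((1-q)^{n-1-w})$ as $q\to1$ along the real axis.
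\end{enumerate}

Quasimodularity extends the last estimate to every direction.

\begin{lem}\label{lem:Cumulant}
The cumulant in (3) is $O(\eps^{n-1-w})$ for all complex $q$ with $0<\eps\leq1/2$.
\end{lem}

\begin{proof}
For $n\geq2$, a cumulant with a constant argument vanishes, so we may assume $w\geq2n-2$. The cumulant is a quasimodular form $\Phi$ of weight $w$. Hence there are quasimodular forms $\Phi_j$ such that, for every element of $\mathrm{SL}_2(\Z)$,
\[
\Phi\Big(\frac{a\tau+b}{c\tau+d}\Big)=\sum_{j\geq0}(c\tau+d)^{w-j}c^j\,\Phi_j(\tau).
\]
Applying this to $\tau\mapsto-1/\tau$ on the imaginary axis and using (3), we see that $\Phi_j$ vanishes at the cusp for $j<n-1$.

Now write the given point as $(a\tau+b)/(c\tau+d)$ with $\tau$ in the standard fundamental domain. Its imaginary part is $y=M^{-2}\Im\tau\asymp\eps$, where $M=|c\tau+d|\geq|c|\Im\tau$. Since $y<\sqrt3/2$, we have $c\neq0$, and so $M\leq1/y$. Therefore the value of $\Phi$ is at most a constant times
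\[
M^w(\Im\tau)^{1-n}=M^{w-2n+2}y^{1-n}\leq y^{n-1-w}.\qedhere
\]
\end{proof}

\subsection{Asymptotic expansion of characters}
As in \cite{GT,Magee,LM}, we encode a highest weight by two Young diagrams. The weights with $n(\lambda)=n<N/2$ correspond bijectively to the pairs $(\mu,\nu)$ with $|\mu|+|\nu|=n$, through
\[
\lambda=(\mu_1,\mu_2,\dots,0,\dots,0,\dots,-\nu_2,-\nu_1).
\]
In terms of $p_k=\Tr W^k$ and $\bar p_k=\Tr W^{-k}$, Koike's formula \cite{Koike} for the character of $\U_N$ with this highest weight reads
\[
\chi_\lambda(W)=\exp\Big(-\sum_{k\geq1}k\,\frac{\partial}{\partial p_k}\frac{\partial}{\partial\bar p_k}\Big)s_\mu(p)s_\nu(\bar p),
\]
where the Schur function is
\[
s_\mu(p)=\frac{\dim\mu}{|\mu|!}\sum_\alpha f_\alpha(\mu)\,p_\alpha\,p_1^{|\mu|-|\alpha|}.
\]
With $\hbar=1/N$, it follows that $\chi_\lambda(W)/d_\lambda$ equals
\begin{equation}\label{eqn:omega}
\omega_{\mu\nu}(\hbar)=q^{|\mu|}\bar q^{|\nu|}\,\frac{A(\hbar;x,\bar x,u)}{A(\hbar;1,1,1)}.
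\end{equation}
Here $A$ is obtained from
\[
\sum_{\alpha,\alpha'}f_\alpha(\mu)f_{\alpha'}(\nu)\,\hbar^{|\alpha|-\ell(\alpha)+|\alpha'|-\ell(\alpha')}\,x_\alpha\bar x_{\alpha'}\,x_1^{|\mu|-|\alpha|}\bar x_1^{|\nu|-|\alpha'|}
\]
by summing over all ways of replacing disjoint pairs of factors $x_k\bar x_k$ by $-k\hbar^2u^k$, and then setting $x_1=\bar x_1=1$. The number of ways of choosing a given number of pairs $x_1\bar x_1$ is a polynomial in $|\mu|$ and $|\nu|$. Hence
\begin{equation}\label{eqn:ell}
\omega_{\mu\nu}(\hbar)=q^{|\mu|}\bar q^{|\nu|}\exp\sum_{r\geq1}\hbar^r\ell_r,
\qquad\ell_r\in(\Lambda^*\otimes\Lambda^*)[x,\bar x,u],
\end{equation}
and $\ell_r$ involves $x_k,\bar x_k$ only for $k\leq r+1$. The numerator of \eqref{eqn:omega}, including its powers of $q$ and $\bar q$, is a polynomial in $\hbar$ and the $\tr W^{\pm k}$, so $\omega_{\mu\nu}$ makes sense at $q=0$ too.

To bound this numerator, let $q_0=\max(|q|,1/2)$, expand both Schur functions as sums over permutations, and bound the normalized characters of the symmetric group by $1$. A cycle of length $k$ contributes at most $q_0^k(4|\hbar|)^{k-1}$. Pairing two such cycles multiplies this bound by at most $4k|\hbar|^2$. Summing over pairings and permutations, we find that the numerator is at most
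\[
q_0^n\,e^{4n^2|\hbar|^2}\prod_{j<|\mu|}(1+4j|\hbar|)\prod_{j<|\nu|}(1+4j|\hbar|)\leq q_0^n\,e^{2n^2|\hbar|+4n^2|\hbar|^2}.
\]
Likewise the denominator is within $e^{2n^2|\hbar|+4n^2|\hbar|^2}-1$ of $1$. So, for $n\geq1$, the function $\omega_{\mu\nu}$ is holomorphic and bounded by $2q_0^n$ on the disc $|\hbar|\leq1/(10n^2)$.

Now fix $\eps_0>0$ and suppose $\eps\geq\eps_0$. By \eqref{eqn:Tail}, the terms of \eqref{eqn:Frobenius} with $n(\lambda)>N^{1/3}$ contribute less than any fixed negative power of $N$. To the other terms we apply Taylor's theorem with Cauchy's estimates. Since there are $e^{O(\sqrt n)}$ pairs of size $n$, we obtain the uniform asymptotic expansion
\[
\rho_N(W)\sim\sum_{r\geq0}N^{-r}\sum_{\mu,\nu}[\hbar^r]\,\omega_{\mu\nu}.
\]
Its coefficients are bounded, and its leading term $|\phi(q)|^{-2}$ is bounded below. Transposing both diagrams changes $\hbar$ to $-\hbar$, so odd powers cancel. Exchanging $\mu$ and $\nu$ shows that the coefficients are real. We define the $F_g$ by taking the logarithm of this series, and have proved the following.

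\begin{prop}\label{prop:Interior}
For each $\eps_0>0$, the functions $F_g$ are bounded on $\eps\geq\eps_0$. For each $G$, uniformly on this set,
\[
\log\rho_N=\sum_{g=1}^GN^{2-2g}F_g+O(N^{-2G})\qquad\text{as }N\to\infty.
\]
\end{prop}

Write $\langle\cdot\rangle=\langle\cdot\rangle_q\otimes\langle\cdot\rangle_{\bar q}$. For $q\neq0$, \eqref{eqn:ell} gives the formal identity
\begin{equation}\label{eqn:Fg}
\sum_{g\geq2}\hbar^{2g-2}F_g=\log\Big\langle\exp\sum_{r\geq1}\hbar^r\ell_r\Big\rangle.
\end{equation}
Part (2) of Theorem \ref{thm:Main} now follows from the Bloch--Okounkov theorem.

\subsection{Growth of the coefficients}
The growth of $F_g$ is controlled by the topological expansion of the Harish-Chandra--Itzykson--Zuber integral.

\begin{lem}\label{lem:Weight}
The coefficients of $\ell_r$ in $\Lambda^*\otimes\Lambda^*$ have weight at most $r+2$.
\end{lem}

\begin{proof}
Let $I_N(X,B)=\E e^{N\Tr XVBV^*}$, and let $B_\lambda$ be the diagonal matrix with entries $(\lambda_i-i+\frac{N+1}2)/N$. The formulas of Harish-Chandra and Weyl give
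\[
\frac{\chi_\lambda(e^X)}{d_\lambda}=\frac{I_N(X,B_\lambda)}{I_N(X,B_0)}.
\]
By \cite{GGN} (see also \cite[Theorem 1.1]{Novak}), the part of $\log I_N$ of degree $d\leq N$ in $X$ is a polynomial in the $\tr X^j$ and $\tr B^k$, whose coefficients have asymptotic expansions in $N^2,1,N^{-2},\dots$. Moreover,
\[
\tr B_\lambda^k=\tr B_0^k+\sum_{j=1}^k\binom kj2^{j-k}\hbar^{j+1}\big(\p_j(\mu)+(-1)^k\p_j(\nu)\big),
\]
and $\tr B_0^k$ is a polynomial in $\hbar$. So in $\log(\chi_\lambda(e^X)/d_\lambda)$, the coefficient of $\hbar^r$ times any monomial in the variables $t_j=\tr X^j$ has weight at most $r+2$.

The variables $t_1,\dots,t_d$ are algebraically independent for $N\geq d$. Comparing with \eqref{eqn:ell}, we see that the lemma holds after the formal substitution $\tr W^k=1+\sum_{j\geq1}k^jt_j/j!$, $k\in\Z\setminus\{0\}$. This substitution is injective, because the linear forms $\sum_jk^jt_j/j!$ are linearly independent.
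\end{proof}

We now prove part (3) of Theorem \ref{thm:Main}. By Proposition \ref{prop:Interior} we may assume $\eps\leq1/2$. The matrix $W/q-I$ has trace zero, norm at most $3$, and squared Hilbert--Schmidt norm at most $2N\eps$. Hence $x_k=1+O_k(\eps)$, and also $u=1+O(\eps)$. Since $\ell_r$ vanishes at $x=\bar x=u=1$, it is a linear combination, with coefficients $O_r(\eps)$, of finitely many fixed products $f(\mu)f'(\nu)$ of homogeneous elements, of total weight at most $r+2$.

The joint cumulant of $n$ such products with respect to $\langle\cdot\rangle$ is a sum over pairs of set partitions $\pi,\pi'$ of $\{1,\dots,n\}$ whose join has one block. The summand is the product of the cumulants of the $f$'s along $\pi$ and of the $f'$'s along $\pi'$. As $(n-|\pi|)+(n-|\pi'|)\geq n-1$, Lemma \ref{lem:Cumulant} bounds this by $O(\eps^{n-1-w})$, where $w$ is the total weight.

By \eqref{eqn:Fg}, $F_g$ is a linear combination of joint cumulants of $\ell_{r_1},\dots,\ell_{r_n}$ with $r_1+\dots+r_n=2g-2$. Each of these is
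\[
O\big(\eps^n\cdot\eps^{n-1-(2g-2+2n)}\big)=O(\eps^{1-2g}),
\]
as claimed.

\subsection{Genus two}
The relation $f_2^2=2f_{2,2}+3f_3+\binom{\p_1}2$ gives
\begin{align*}
\ell_1&=(x_2-1)f_2(\mu)+\cdots,\\
\ell_2&=-(u-1)|\mu||\nu|+\tfrac12(2x_3-3x_2^2+1)f_3(\mu)-\tfrac12(x_2^2-1)\tbinom{|\mu|}2+\cdots,
\end{align*}
where the dots stand for the terms involving $x$, repeated with $(\bar x,\nu)$ in place of $(x,\mu)$. Since $\langle f_2\rangle_q=0$,
\begin{equation}\label{eqn:F2}
\begin{split}
F_2={}&\Re\Big[(x_2-1)^2\langle f_2^2\rangle_q+(2x_3-3x_2^2+1)\langle f_3\rangle_q-(x_2^2-1)\big\langle\tbinom{\p_1}2\big\rangle_q\Big]\\
&-(u-1)|\langle\p_1\rangle_q|^2.
\end{split}
\end{equation}

For the matrices of Corollary \ref{cor:Sharp}, we have $q=\cos\theta$ and
\[
x_2=1-t,\qquad x_3=1-3t,\qquad u=1+t,\qquad t=\tan^2\theta\sim\eps.
\]
The elements $f_3$ and $\p_1^2$ have weight at most $4$, and the variance of $\p_1$ is $O(\eps^{-3})$. Hence $F_2=t^2\langle f_2^2\rangle_q+O(\eps^{-2})$. By \cite[Section 1.6]{EO}, we have $\langle f_2^2\rangle_q\sim\frac{4\pi^4}{45}(1-q)^{-5}$. As $1-q\sim\eps/2$, this yields $F_2\sim\frac{128\pi^4}{45}\eps^{-3}$. Thus Corollary \ref{cor:Sharp} follows from the case $G=2$ of Theorem \ref{thm:Main}.

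\section{Asymptotics Near the Unit Circle}\label{sec:Circle}

In this section we complete the proof of part (1) of Theorem \ref{thm:Main}.

\subsection{Scales}
By Proposition \ref{prop:Interior} we may assume $\eps\leq1/2$. We also assume throughout that
\[
\delta=\frac1{N^2\eps^3}
\]
is sufficiently small. Then $N$ is large, and
\begin{equation}\label{eqn:Scales}
N\eps\geq N^{1/3},\qquad\frac1{N\eps^2}\leq\eps^{-1/2}=\sqrt\delta\,N\eps,\qquad\eps^{-1/2}\leq N^{1/3}.
\end{equation}
In particular, Proposition \ref{prop:Euler} applies.

The idea is as follows. The logarithm of the product in \eqref{eqn:Euler} has a linear part whose fluctuations can be as large as $1/(\eps\sqrt N)$, so the product need not concentrate when $\eps\ll N^{-1/2}$. We remove the linear part by moving the contour of integration a distance $O(1/(N\eps))$. The poles of the product are at distance at least of order $\sqrt\eps$ from typical points, and the ratio of these two lengths is $\sqrt\delta$.

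Put $q_+=q$ and $q_-=\bar q$, and define the traceless matrices
\[
Y^+=H/q-I,\qquad Y^-=H^*/\bar q-I.
\]
They have norm at most $3$. For $k\leq N/2$, let $P_k^+$ and $P_k^-$ be the projections onto the first and the last $k$ coordinates, and let $Y_k^\pm$ be the corresponding $k\times k$ corner of $Y^\pm$. Since $\det H=1$, Jacobi's identity for complementary minors gives
\[
\Delta_k=q^k\det(I+Y_k^+),\qquad\Delta_{N-k}=\bar q^k\det(I+Y_k^-).
\]
We omit the sign in statements that hold for both signs.

For a $k\times k$ matrix $Z$, define
\[
|Z|_k=\frac{|\Tr Z|}{\eps k}+\frac{\|Z\|_\HS}{\sqrt{\eps k}},\qquad
\psi_k^\pm(Z)=\log(1-q_\pm^k)-\log\big(1-q_\pm^k\det(I+Z)\big).
\]
We claim that $\psi_k$ is holomorphic and bounded by $Ce^{-\eps k/4}$ on the ball $|Z|_k<1/5$. Indeed, $|\det(I+Z)|\leq\exp(|\Tr Z|+\frac12\|Z\|_\HS^2)$ and $|q|\leq e^{-\eps/2}$, so on this ball $|q^k\det(I+Z)|\leq e^{-\eps k/4}$. This gives holomorphy, and the bound when $\eps k\geq1$. When $\eps k\leq1$, we use
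\begin{equation}\label{eqn:Det}
|\det(I+Z)-1|\leq C\big(|\Tr Z|+\|Z\|_\HS^2\big)\qquad\text{if }|\Tr Z|,\|Z\|_\HS\leq\tfrac12.
\end{equation}
The right side is $O(\eps k)$, while the derivative of $\log(1-z)$ is $O(1/(\eps k))$ on $|z|\leq e^{-\eps k/4}$. The claim follows.

Separate the linear term by writing
\[
\psi_k^\pm(Z)=s_k^\pm\Tr Z+R_k^\pm(Z),\qquad s_k^\pm=\frac{q_\pm^k}{1-q_\pm^k}.
\]
By Cauchy's estimates, the homogeneous part of $\psi_k$ of degree $j$ is bounded by $Ce^{-\eps k/4}(5|Z|_k)^j$. For $|Z|_k\leq1/20$, they also give
\begin{equation}\label{eqn:Cauchy}
|R_k(Z)|\leq Ce^{-\eps k/4}|Z|_k^2,\qquad|dR_k(Z)[Z']|\leq Ce^{-\eps k/4}|Z|_k|Z'|_k.
\end{equation}

Next we describe the typical size of the corners. Each row and column of $Y$ has mean square norm at most $2\eps$. Each entry has mean square at most $C\eps/N$, by symmetry off the diagonal, and because $\E|Y_{ii}|^2=\|Y\|_\HS^2/(N(N+1))$. Further, $\E\Tr Y_k=0$ and $|\nabla\Tr Y_k|\leq C\|[P_k,Y]\|_\HS$. So \eqref{eqn:Poincare} and Lemma \ref{lem:b} give
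\begin{equation}\label{eqn:Moments}
\E\|Y_k\|_\HS^2\leq\frac{C\eps k^2}N,\qquad\|\Tr Y_k\|_p\leq C\sqrt{\frac{p\,\eps k}N}\quad(2\leq p\leq cN\eps).
\end{equation}
The norms of rows, columns and corners are $C$-Lipschitz functions of $V$. Take $p=\lceil\log N\rceil$ in \eqref{eqn:Poincare} and \eqref{eqn:Moments}, and apply Markov's inequality and a union bound. We obtain a closed set $\Omega\subset\U_N$ of measure at least $1/2$ on which, for all $k\leq N/2$,
\begin{equation}\label{eqn:Typical}
\begin{gathered}
\text{all rows and columns of $Y$ have norm at most }C\sqrt\eps,\\
|\Tr Y_k|\leq Cr\sqrt{\eps k},\qquad\|Y_k\|_\HS\leq C\big(r+k\sqrt{\eps/N}\big),
\end{gathered}
\end{equation}
where
\[
r=r(V)=\dist(V,\Omega)+\sqrt{(\log N)/N}.
\]
With a larger $C$, these bounds hold whenever $\dist(V,\Omega)\leq\sqrt\eps$. For the norms this is the Lipschitz property. For the trace, note that the first bound gives $|\nabla\Tr Y_k|\leq C\sqrt{\eps k}$ along a shortest path to $\Omega$.

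\subsection{A complex flow}
Let $c_0<1/4$ be a small absolute constant, to be fixed shortly. Set
\[
K=\lfloor c_0N\rfloor,\qquad\Omega'=\{V:\dist(V,\Omega)<c_0\sqrt\eps\}.
\]
We regard
\[
L=\sum_\pm\sum_{k\leq K}\psi_k^\pm(Y_k^\pm)=S+R
\]
as a holomorphic function of two independent matrices $Y^+,Y^-$. Its linear part is
\[
S=\sum_\pm\Tr T^\pm Y^\pm,\qquad T^\pm=\sum_{k\leq K}s_k^\pm P_k^\pm.
\]
Since $|s_k|\leq(e^{\eps k/2}-1)^{-1}$, the diagonal matrices $T$ satisfy
\begin{equation}\label{eqn:T}
\|T\|\leq C\eps^{-1}\log N,\qquad\|T\|_\HS\leq\sum_k\sqrt k\,|s_k|\leq C\eps^{-3/2}.
\end{equation}
Let $Y^\pm(t)$ be the solution, starting from $Y^\pm$, of
\begin{equation}\label{eqn:Flow}
\dot Y^\pm=[\Xi,Y^\pm],\qquad\Xi=\Xi(Y^+,Y^-)=\frac1{2N}\sum_\pm[T^\pm,Y^\pm],
\end{equation}
and let $\D$ be the corresponding holomorphic vector field. Note that
\[
\D S=-2N\Tr\Xi^2.
\]
This is a complex version of Brockett's double bracket flow \cite{Brockett}. Our use of it is analogous to the first order of L\"uscher's trivializing maps \cite{Luscher}.

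\begin{lem}\label{lem:Flow}
For $V\in\Omega'$, the solution of \eqref{eqn:Flow} is holomorphic on $|t|\leq N^{1/10}$. On this disc, $\|Y(t)\|\leq4$, the rows and columns of $Y(t)$ have norm at most $C\sqrt\eps$, we have $\|\Xi\|_\HS\leq C/(N\eps)$, and
\begin{equation}\label{eqn:Corner}
|Y_k(t)|_k\leq C\Big(\frac r{\sqrt{\eps k}}+\sqrt{\frac kN}+\frac{|t|\log N}{N\eps}\Big).
\end{equation}
The constants do not depend on $c_0$.
\end{lem}

\begin{proof}
Let $a=\max_\pm\|T^\pm\|/N\leq C(\log N)/(N\eps)$, and let $M(t)$ be the largest norm of a row or column of $Y^\pm(t)$. As long as $\|Y^\pm(t)\|\leq4$, we have $\|\Xi\|\leq Ca$. Since $T$ is diagonal, the rows and columns of $\Xi$ have norm at most $CaM$. Hence $\|\dot Y\|\leq Ca$, the rows and columns of $\dot Y$ have norm at most $CaM$, and the entries of $\dot Y$ are at most $CaM^2$.

By \eqref{eqn:Scales}, $aN^{1/10}$ is small. Gronwall's inequality along rays therefore shows that the solution exists on the whole disc, with $\|Y(t)\|\leq4$ and $M(t)\leq2M(0)\leq C\sqrt\eps$. It follows that $\|\Xi\|_\HS\leq CM\|T\|_\HS/N\leq C/(N\eps)$. Each entry of $Y$ moves by at most $C|t|(\log N)/N$, so
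\[
|Y_k(t)-Y_k|_k\leq\frac{C|t|\log N}{N\eps}+\frac{C|t|\log N}{\sqrt{N\eps}}\sqrt{\frac kN}.
\]
Since $|t|\log N\leq\sqrt{N\eps}$, this and \eqref{eqn:Typical} give \eqref{eqn:Corner}.
\end{proof}

We now fix $c_0$ so that, for large $N$, the right side of \eqref{eqn:Corner} is at most $1/20$ whenever $V\in\Omega'$, $k\leq K$ and $|t|\leq N^{1/10}$. Choose a cutoff function $\vartheta\colon\U_N\to[0,1]$, with Lipschitz constant $C\eps^{-1/2}$, which equals $1$ within distance $c_0\sqrt\eps/4$ of $\Omega$ and vanishes beyond distance $c_0\sqrt\eps/2$. By \eqref{eqn:Isop}, we have $\vartheta=1$ and $\nabla\vartheta=0$ outside an event of probability $Ce^{-cN\eps}$.

\subsection{Localization}
The bound $e^{C/\eps}$ of Proposition \ref{prop:Euler} is too weak to let us discard events of probability $e^{-cN\eps}$. We improve it by dividing each factor by its typical value.

\begin{lem}\label{lem:Local}
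We have $\rho_N(W)|\phi(q)|^2=\E[\vartheta e^L]+O(e^{-cN\eps})$.
\end{lem}

\begin{proof}
Put $\zeta_k=q^k$ and $\zeta_{N-k}=\bar q^k$ for $k\leq K$, and $\zeta_k=0$ for $K<k<N-K$. Define
\[
X_k=\frac{|\Delta_k-\zeta_k|}{1-|\Delta_k|},\quad v_k=\min(y_k^{1/2},y_k^{-3/2}),\quad w_k=\min(y_k^{-1/2},y_k^{-3/2}).
\]
By \eqref{eqn:Poincare}, \eqref{eqn:Minor} and Lemma \ref{lem:b}, for integers $1\leq j\leq cNy_k$ we have
\begin{equation}\label{eqn:Fluct}
\|\Delta_k-\E\Delta_k\|_{2j}\leq Cv_k\sqrt{j/N},\qquad\big\|(1-|\Delta_k|)^{-1}\big\|_{2j}\leq1+16/y_k.
\end{equation}

We claim that $|\E\Delta_k-\zeta_k|\leq Cv_k\sqrt\eps$. Let $c_1$ be a small absolute constant, and recall that $N^{-1/2}$ and $(N\eps)^{-1}$ are at most $\sqrt\eps$. If $y_k^2\geq c_1N\eps$, which includes all $K<k<N-K$, then Lemma \ref{lem:b} with $t=1/2$ gives
\[
\E|\Delta_k|+|\zeta_k|\leq2e^{-y_k/16}\leq\frac{Cv_k}{N\eps}\leq Cv_k\sqrt\eps.
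\]
If $y_k^2<c_1N\eps$, then \eqref{eqn:Moments}, Markov's inequality and \eqref{eqn:Det} show that, with probability at least $3/4$,
\[
|\Delta_k-\zeta_k|\leq Ce^{-y_k/2}\Big(\sqrt{\frac{y_k}N}+\frac{y_k^2}{N\eps}\Big)\leq Cv_k\sqrt\eps.
\]
By \eqref{eqn:Fluct}, we also have $|\Delta_k-\E\Delta_k|\leq Cv_k\sqrt\eps$ with probability at least $3/4$. These two events intersect, which proves the claim.

The Cauchy--Schwarz inequality now gives
\[
\|X_k\|_j\leq Cw_k\big(\sqrt{j/N}+\sqrt\eps\big),\qquad1\leq j\leq cNy_k.
\]
Since $\sum_kw_k\leq C/\eps$, we can choose $C_1$ so that the exponents $p_k=\lceil C_1/(\eps w_k)\rceil$ satisfy $\sum_k1/p_k\leq1/2$. We have $p_kw_k\leq C/\eps$. As $\eps\leq y_k\leq N\eps$, we also have
\[
\frac{p_k}{Ny_k}\leq C\max\big(\sqrt\delta,(N\eps)^{-1/2}\big),
\]
which is small. So the moment bound applies for all $j\leq p_k$. By the binomial theorem and \eqref{eqn:Scales},
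\[
\E(1+X_k)^{p_k}\leq\sum_{j\geq0}\frac{(C/\eps)^j}{j!}\Big((j/N)^{j/2}+\eps^{j/2}\Big)
\leq Ce^{C/(N\eps^2)}+e^{C/\sqrt\eps}\leq e^{C/\sqrt\eps}.
\]
H\"older's inequality yields
\begin{equation}\label{eqn:Apriori}
\Big\|\prod_k(1+X_k)\Big\|_2\leq e^{C/\sqrt\eps}=e^{C\sqrt\delta\,N\eps}.
\end{equation}

Let $\Pi=\prod_k(1-\zeta_k)/(1-\Delta_k)$. Both $|\Pi|$ and $|\vartheta e^L|$ are at most $\prod_k(1+X_k)$, and on $\Omega'$ we have
\[
\Pi=e^L\prod_{K<k<N-K}(1-\Delta_k)^{-1}.
\]
Now $\E\sum_{K<k<N-K}|\Delta_k|\leq Ne^{-c_0N\eps/16}$. So, outside an event of probability $Ce^{-cN\eps}$, we have $\vartheta=1$ and $\Pi=e^L(1+O(e^{-cN\eps}))$. For small $\delta$, \eqref{eqn:Apriori} then gives $\E|\Pi-\vartheta e^L|=O(e^{-cN\eps})$. Finally, by \eqref{eqn:Euler},
\[
\rho_N(W)|\phi(q)|^2=\E\Pi\cdot\prod_{k>K}|1-q^k|^2.
\]
The last product is $1+O(e^{-cN\eps})$, and one more use of \eqref{eqn:Apriori} completes the proof.
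\end{proof}

\subsection{Shifting the contour}
On $\Omega'$, define
\[
\Psi=R(Y(1))+\int_0^1s\,(\D S)(Y(s))\,\mathrm{d}s.
\]

\begin{lem}\label{lem:Shift}
We have $\rho_N(W)|\phi(q)|^2=\E[\vartheta e^\Psi]+O(e^{-cN\eps})$. On $\Omega'$ we have $|\Psi|\leq B$ and $|\nabla\Psi|\leq\gamma\sqrt N$, where
\[
B=C(\eps^{-1/2}+\log^2N),\qquad\gamma=C\big(\sqrt\delta+N^{-1/6}\log N\big).
\]
\end{lem}

\begin{proof}
Let $E_{ij}$ be the matrix units. The operator $\sum_{ij}\Xi_{ij}\partial_{E_{ij}}$ acts on Lipschitz functions of $V$, and agrees with $\D$ on holomorphic functions of $(Y^+,Y^-)$. We denote it by $\D$ as well. Since $\partial_{E_{ij}}Y_{ij}=Y_{jj}-Y_{ii}$ and $\Tr Y=0$,
\[
\sum_{ij}\partial_{E_{ij}}\Xi_{ij}=\frac1{2N}\sum_\pm\sum_{ij}(T^\pm_{ii}-T^\pm_{jj})(Y^\pm_{jj}-Y^\pm_{ii})=-S.
\]
Hence $\E[(\D-S)f]=0$ for every Lipschitz function $f$. The functions
\[
f_t=\exp\Big(L(Y(t))-\int_0^tS(Y(s))\,\mathrm{d}s\Big)
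\]
satisfy $\partial_tf_t=(\D-S)f_t$ on $\Omega'$, and therefore
\begin{equation}\label{eqn:Stokes}
\frac d{dt}\E[\vartheta f_t]=-\E[f_t\,\D\vartheta].
\end{equation}
Writing $S(Y(t))$ as $S(Y)$ plus the integral of $\D S$, we find
\[
\log f_t=R(Y(t))+(1-t)S(Y)+\int_0^t(1-t+s)(\D S)(Y(s))\,\mathrm{d}s.
\]
In particular, $f_0=e^L$ and $f_1=e^\Psi$.

Let $0\leq t\leq1$ and $V\in\Omega'$. By \eqref{eqn:Typical} and \eqref{eqn:T}, we have $|S(Y)|\leq C\eps^{-1/2}$. By Lemma \ref{lem:Flow}, we have $|\D S|\leq C/(N\eps^2)$ along the flow. By \eqref{eqn:Cauchy} and \eqref{eqn:Corner},
\[
|R(Y(t))|\leq C\sum_ke^{-\eps k/4}\Big(\frac1k+\frac kN+\frac{\log^2N}{(N\eps)^2}\Big)\leq C\Big(\log^2N+\frac1{N\eps^2}\Big).
\]
Thus $|\log f_t|\leq B$, and $B/(N\eps)$ is small by \eqref{eqn:Scales}. The function $\D\vartheta$ is bounded by $C\eps^{-1/2}\|\Xi\|_\HS\leq C$, and vanishes outside an event of probability $Ce^{-cN\eps}$. The first claim now follows from \eqref{eqn:Stokes} and Lemma \ref{lem:Local}.

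It remains to bound the gradient. Let $\|X\|_\HS=1$. By the Jacobi identity, the solution of the linearized flow is $\partial_XY^\pm(t)=[X(t),Y^\pm(t)]$, where
\[
\dot X=[\Xi,X]+\Xi\big([X,Y^+],[X,Y^-]\big),\qquad X(0)=X.
\]
With $a$ as in the proof of Lemma \ref{lem:Flow}, we have $\|\dot X\|_\HS\leq Ca\|X\|_\HS$. So $\|X(t)\|_\HS\leq2$ for $0\leq t\leq1$. Consequently,
\[
\|\partial_XY(t)\|_\HS\leq C,\qquad
|\Tr\partial_XY_k(t)|\leq2\|[P_k,Y(t)]\|_\HS\leq C\sqrt{\eps k},
\]
and hence $|\partial_XY_k(t)|_k\leq C(\eps k)^{-1/2}$. By \eqref{eqn:Cauchy}, \eqref{eqn:Corner} and \eqref{eqn:Scales},
\begin{align*}
|\partial_XR(Y(1))|&\leq C\sum_k\frac{e^{-\eps k/4}}{\sqrt{\eps k}}\Big(\frac1{\sqrt k}+\sqrt{\frac kN}+\frac{\log N}{N\eps}\Big)\\
&\leq C\big(\eps^{-1/2}\log N+\sqrt{N\delta}\big).
\end{align*}
Also $|\partial_X(\D S)(Y(s))|\leq CNa\|\Xi\|_\HS\leq C\eps^{-1/2}\log N$. Since $\eps^{-1/2}\leq N^{1/3}$, the gradient bound follows.
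\end{proof}

\subsection{Existence of an expansion}
The new exponent $\Psi$ may be large, but its fluctuations are small, so we can expand in cumulants. From here on, constants may depend on $G$.

\begin{lem}\label{lem:Laurent}
For each $G$ there are constants $d(G)\geq2G$ and $C_G$, and a Laurent polynomial $Q_G$ with exponents in $[-d(G),d(G)]$, such that
\[
\log\big(\rho_N(W)|\phi(q)|^2\big)=Q_G(N)+O(\delta^G)
\]
whenever $\eps\leq1/2$ and $\delta\leq1/C_G$. The coefficients of $Q_G$ depend only on $G$ and on the normalized traces $\tr W^k$.
\end{lem}

\begin{proof}
Let $n_0=13G$. Since $N^{-2}\leq\delta$, we have $N^{-1/6}\leq\gamma\leq C\delta^{1/13}$. It thus suffices to work up to errors $O(\gamma^{n_0})$.

Let the real and imaginary parts of $m$ be medians on $\Omega$ of the real and imaginary parts of $\Psi$. The four subsets of $\Omega$ on which one of these parts is at most, or at least, its median each have measure at least $1/4$. Applying \eqref{eqn:Isop} to these sets, and the gradient bound along shortest paths to them, we obtain
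\[
\P\big(V\in\Omega',\ |\Psi-m|>2\gamma s\big)\leq Ce^{-cs^2},\qquad0\leq s<c_0\sqrt{N\eps}.
\]
Moreover $|\Psi-m|\leq3B$ on $\Omega'$, and $B/(N\eps)$ is small. Hence
\begin{equation}\label{eqn:Conc}
\E\big[\vartheta\,|\Psi-m|^ne^{|\Psi-m|}\big]=O(\gamma^n),\qquad n\leq n_0.
\end{equation}

Next we approximate $\Psi$ by a polynomial. Let $J=20n_0$, let $R^{[J]}$ be the Taylor polynomial of $R$ of degree $J$, and put
\[
\Psi_J=\sum_{j=0}^J\frac1{j!}\Big(\D^jR^{[J]}+\frac{\D^{j+1}S}{j+2}\Big).
\]
The event $\dist(V,\Omega)\leq N^{-1/10}\sqrt\eps$ fails with probability at most $Ce^{-cN^{2/15}}$. On this event $\vartheta=1$, and \eqref{eqn:Corner} gives
\[
|Y_k(1)|_k\leq CN^{-1/10}\big(1+\sqrt{\eps k}\big).
\]
The bound on the homogeneous parts of $\psi_k$ then shows that $R-R^{[J]}$ is $O(N^{1-J/10})$ at $Y(1)$. The functions $R^{[J]}(Y(t))$ and $(\D S)(Y(t))$ are holomorphic and $O(N)$ on $|t|\leq N^{1/10}$. Cauchy's estimates in $t$ therefore give $\Psi-\Psi_J=O(N^{1-J/10})$ on the event. On all of $\U_N$, the polynomial $\Psi_J$ is bounded by a fixed power of $N$. So, for $n\leq n_0$,
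\[
\E[\vartheta(\Psi-m)^n]=\E(\Psi_J-m)^n+O(N^{-n_0}).
\]
Combining this with Lemma \ref{lem:Shift} and \eqref{eqn:Conc}, we get
\[
e^{-m}\rho_N(W)|\phi(q)|^2=\sum_{n<n_0}\frac{\E(\Psi_J-m)^n}{n!}+O(\gamma^{n_0}),
\]
where the $n$th term is $O(\gamma^n)$. In particular, the nonnegative number $\rho_N(W)$ is not zero. Taking logarithms and writing $\kappa_n$ for the $n$th cumulant, we obtain
\begin{equation}\label{eqn:Cumulants}
\log\big(\rho_N(W)|\phi(q)|^2\big)=\Re\sum_{1\leq n<n_0}\frac{\kappa_n(\Psi_J)}{n!}+O(\gamma^{n_0}).
\end{equation}

Finally we examine the dependence on $N$. Since
\[
\psi_k(Z)=-\log\big(1-s_k(e^{\Tr\log(I+Z)}-1)\big),
\]
the homogeneous parts of $\psi_k$ are universal polynomials in $s_k$ and the $\Tr Z^j$, divisible by $s_k$. It follows that each power $\Psi_J^n$ with $n<n_0$ is a sum of boundedly many expressions
\[
N^{-j}\sum_{k_1,\dots,k_l\leq K}h(k_1,\dots,k_l)\prod\Tr\big(\text{a word in }Y^\pm,P_{k_1}^\pm,\dots,P_{k_l}^\pm\big)
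\]
of bounded length. The weight $h$ depends only on $q$ and the $k_i$, and $|h|\leq C\eps^{-C}|q|^{k_1+\dots+k_l}$.

By the Weingarten formula \cite{CS}, the expectation of such a product of traces is a sum of boundedly many terms. Each term is a fixed rational function of $N$, times traces of words in $W/q-I$ and $W^*/\bar q-I$, times traces of words in the projections. A trace of the first kind is $N$ times a bounded function of the $\tr W^k$. A trace of the second kind is $N$, or $0$, or the minimum of some of the $k_i$, because $P_k^+P_{k'}^-=0$.

In the resulting formula, we remove the restrictions $k_i\leq K$, at a cost of $O(N^Ce^{-cN\eps})$. The main term of \eqref{eqn:Cumulants} then becomes a linear combination of finitely many fixed rational functions of $N$. Its coefficients depend only on the $\tr W^k$, and are $O(\eps^{-C})=O(N^C)$. Replacing each rational function by sufficiently many terms of its expansion at infinity gives $Q_G$.
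\end{proof}

\subsection{Identification of the coefficients}
It remains to compare $Q_G$ with the series of Section \ref{sec:Quasi}. We do this by interpolation in the dimension, an idea also used in the polynomial method of \cite{CGTV}.

The direct sum $W^{\oplus n}\in\SU_{nN}$ has the same normalized traces as $W$. It therefore has the same $Q_G$ and $F_g$, while $\delta$ is replaced by $\delta/n^2$. Let $n\to\infty$ and compare Lemma \ref{lem:Laurent} with Proposition \ref{prop:Interior}. This shows that, for every $G$, the coefficients of $Q_G(z)$ and of $\sum_{g\geq2}z^{2-2g}F_g$ agree at all exponents greater than $-2G$.

Given $G$, choose $G'$ with $2G'>d(G)$. For all integers $n\geq\sqrt{C_{G'}}$, Lemma \ref{lem:Laurent} applies to $W^{\oplus n}$ with both $G$ and $G'$, so
\[
Q_G(nN)-Q_{G'}(nN)=O(\delta^G).
\]
The left side is a Laurent polynomial in $n$ with boundedly many possible exponents. Inverting a fixed Vandermonde matrix, we find that each monomial of $Q_G-Q_{G'}$, evaluated at $N$, is $O(\delta^G)$. Summing over the exponents which are at least $-d(G)$ gives
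\[
Q_G(N)=\sum_{2\leq2g-2\leq d(G)}N^{2-2g}F_g+O(\delta^G).
\]
For $g\geq2$, part (3) of Theorem \ref{thm:Main} gives $N^{2-2g}F_g=O(\delta^{g-1})$, because $2g-1\leq3g-3$. The terms with $g>G$ can therefore be absorbed into the error. This proves part (1) of Theorem \ref{thm:Main}, and with it Theorem \ref{thm:Eta}.

\section{Integrating the Density}\label{sec:Apps}

In this section we prove Corollaries \ref{cor:Gauge} and \ref{cor:LDP}.

\subsection{Large deviations}
Hiai and Petz \cite{HP} proved the large deviation principle of Corollary \ref{cor:LDP} for a Haar matrix in $\U_N$. It also holds on $\SU_N$, since multiplying a Haar unitary of determinant $e^{i\theta}$, $0\leq\theta<2\pi$, by $e^{-i\theta/N}$ produces a Haar element of $\SU_N$.

The rate function is lower semicontinuous on a compact space, and is infinite at point masses. Thus, for each $M$, there is $\eps_0>0$ such that the set $\{\eps\leq\eps_0\}$ has Haar measure at most $e^{-3MN^2}$ for large $N$. By \eqref{eqn:L2} and the Cauchy--Schwarz inequality,
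\begin{equation}\label{eqn:Negligible}
\int_{\eps\leq\eps_0}(1+\rho_N)\,\mathrm{d}W\leq e^{-MN^2}
\end{equation}
for large $N$. On the complement, Theorem \ref{thm:Eta} bounds $\rho_N$ above and below by positive constants depending only on $\eps_0$. Since $M$ is arbitrary, both large deviation bounds transfer from Haar measure to the law of the commutator. This proves Corollary \ref{cor:LDP}.

\subsection{Wilson action}
Let $W_1,\dots,W_A\in\SU_N$ be independent, each with density $z_N^{-1}e^{\beta N\Re\Tr W}$. The character expansion of two-dimensional lattice gauge theory \cite{Witten} gives, on the torus,
\[
\frac{Z_N}{z_N^A}=\sum_\lambda\Big(\frac{\E\chi_\lambda(W_1)}{d_\lambda}\Big)^A=\E\,\rho_N(W_1\cdots W_A).
\]
The second equality uses Schur's lemma and the $L^2$ convergence of \eqref{eqn:Frobenius}.

By the large deviation principle on $\SU_N$, the spectral measure of $W_i$ converges in probability to the Gross--Witten--Wadia equilibrium measure, whose first moment is $w$ \cite{GW,Wadia,HP}. Conditionally on the spectra of the $W_i$, the variable $\tr(W_1\cdots W_A)$ has mean $\prod_i\tr W_i$, and its variance tends to zero by \eqref{eqn:Poincare} applied to each factor. So it converges in probability to $w^A<1$.

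The product $W_1\cdots W_A$ has density at most $e^{2\beta N^2}$. Take $M>2\beta$ and $\eps_0<1-w^{2A}$ in \eqref{eqn:Negligible}. Then the set $\{\eps\leq\eps_0\}$ contributes $o(1)$ to $\E\rho_N(W_1\cdots W_A)$. On its complement, Theorem \ref{thm:Eta} and bounded convergence give the limit $\phi(w^A)^{-2}$. This proves Corollary \ref{cor:Gauge}.

\end{document}
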